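# The Exact Cost of Aborts in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary that may suppress the output of a differentially private (DP) mechanism can damage its privacy guarantee. Meisingseth recently bounded this damage for additive-noise mechanisms, according to whether the aborter sees the database, the noise sample, the outcome, or several of these. In most cases the upper and lower bounds did not meet.

We determine the exact worst-case loss for every leakage type, every privacy profile and every bound $\gamma<1$ on the abort probability, both with and without conditioning on not aborting. For small $\gamma$, leaking only the noise is as harmful in the worst case as leaking everything, which settles an open question. Leaking only the database is less harmful than was claimed.

We then consider protocols for a fixed number $n$ of parties, of which $t\ge n/2$ are corrupted, assuming enhanced trapdoor permutations. Among protocols that are secure with abort, we find the best privacy with negligible $\delta$ that the non-aborting output can have, with respect to the whole database, for all efficient $\varepsilon$-DP mechanisms with $\varepsilon>0$. For $\gamma>0$, the infimum of the achievable parameters is
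$$\varepsilon+\ln\frac{n}{n-t}+\ln\frac1{1-\min\{\gamma,t/n\}}.$$
For two parties and a polynomial-size range, an inverse-polynomial perturbation of the mechanism avoids this loss altogether.

## 1 Introduction

Multiparty computation (MPC) lets several parties evaluate a DP mechanism [7] without a trusted curator. When half of them may be corrupted, the usual guarantee is security-with-abort (SwA), under which the adversary sees the result first and may withhold it. The *public output*, meaning the output of the honest parties, then need not follow the intended distribution.

Meisingseth [14] isolated this effect in a model of aborts (MoA). An *aborter* learns some subset of the database, the noise and the outcome, and suppresses the outcome with probability at most $\gamma$. The general bound of [14] says that an $(\varepsilon,\delta)$-DP mechanism remains $(\varepsilon,\delta+(e^\varepsilon+1)\gamma)$-DP, and it is refined for several leakage types. That work leaves open the gaps between its bounds, whether the noise alone is of any use to an aborter, and how particular mechanisms behave. Its partially fair two-party protocols also add an inverse-polynomial term to $\delta$. We therefore ask:

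*Exactly how much privacy do aborts cost, and how much of the cost can a protocol avoid?*

**Summary of contributions.**

1. We compute the worst-case privacy profile in all sixteen cases of the MoA, for every profile of the target mechanism and every $\gamma<1$ (Theorem 1). Each value is attained by an additive-noise mechanism on a finite cyclic group. This closes every gap in Table 1 of [14] and corrects one entry. It also gives the exact worst-case privacy of the ideal executions with abort and with fairness (Section 5).
2. We show that every non-trivial additive-noise mechanism on $\mathbb Z^d$ is vulnerable to an aborter that sees only the noise. Such an aborter forces $\delta\ge\gamma/2$ at every $\varepsilon$. On the non-aborting output, it does at least half the damage of an aborter that sees everything (Theorem 2).
3. For fixed $n$ and $n/2\le t<n$, we determine the optimal privacy with negligible $\delta$ of the non-aborting output of SwA protocols, in the worst case over efficient $\varepsilon$-DP mechanisms (Theorems 3 and 4). For two parties and a polynomial-size range, we remove the term $(e^\varepsilon+1)/p$ that [14, Theorem 12] adds to $\delta$ for this output (Theorem 5). Both constructions assume enhanced trapdoor permutations.

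### 1.1 Technical Overview

Write $K=e^\varepsilon$. Let $\mathcal M'$ be the mechanism with aborts, and let $\mathcal M'_{\ne\perp}$ be $\mathcal M'$ conditioned on not aborting. Table 1 specializes our main theorem to a single $(\varepsilon,\delta)$ guarantee.

**Table 1.** Worst-case $\delta$-parameter at $\varepsilon$ over $(\varepsilon,\delta)$-DP additive-noise mechanisms, for $\gamma\le(1-\delta)/(K+1)$. Here $c\in(0,1)$ is a mechanism-specific constant from [14]. The cases not shown have value $\delta$.

| Leakage | Mechanism | Lower bound in [14] | Upper bound in [14] | This work |
|---|---|---|---|---|
| Two or three items | $\mathcal M'$ | $\delta+K\gamma$ | $\delta+(K+1)\gamma$ | $\delta+K\gamma$ |
| | $\mathcal M'_{\ne\perp}$ | $\delta+c\gamma$ | $\delta+(K+1)\gamma$ | $\frac{\delta+K\gamma}{1-\gamma}$ |
| Sample | $\mathcal M'$ | $\delta$ | Theorem 4 there | $\delta+K\gamma$ |
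| | $\mathcal M'_{\ne\perp}$ | $\delta$ | $\delta+(K+1)\gamma$ | $\frac{\delta+K\gamma}{1-\gamma}$ |
| Database | $\mathcal M'$ | $\delta+K\gamma$ (see Remark 1) | $\delta+K\gamma$ | $\delta+(1-\delta)\gamma$ |
| Outcome | $\mathcal M'_{\ne\perp}$ | $\delta+c\gamma$ | $\delta+\gamma$ | $\delta+\frac{K-1+2\delta}{K+1}\gamma+O(\gamma^2)$ |

**The model of aborts.** We represent an event by its probabilities under two adjacent databases. Privacy confines this point to a symmetric convex region, and each leakage type lets the aborter move the point in a restricted way. This gives the upper bounds. For the lower bounds, we realize any finite set of boundary points by noise on $\mathbb Z_{2k}$ and a query with values $0$ and $k$. The noise values that produce a revealing outcome on one database are then disjoint from those that produce it on the other. An aborter can thus suppress that outcome on just one database without knowing which database is in use.

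**Protocols.** A non-negligible $\delta$ arises because the adversary can make an event impossible. To prevent this, we hand the signed output to a random party at a hidden time. The adversary can then reduce the relative weight of an outcome only by a factor of about $(n-t)/n$. For the converse, call a set of $n-t$ parties *early* if it can produce an output before every disjoint set of that size. Any two early sets intersect, so the Erdős–Ko–Rado theorem bounds their fraction by $(n-t)/n$.

### 1.2 Practical Discussion

Secret-sharing the data does not protect against aborts if some party can inspect the noise. Take the geometric mechanism with $\varepsilon=\ln2$ and $\gamma=1/100$, the example of [14]. An aborter that knows only the database can force $\delta=1/100$ and no more. One that knows only the noise can force $\delta=2/100$.

Theorem 3 offers an alternative to penalizing aborts until $\gamma$ is as small as $\delta$. If aborts are not disclosed, a constant abort probability can be tolerated at the price of a constant added to $\varepsilon$ and a constant factor in $\delta$.

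### 1.3 Related Works

The closest work is [14], whose model we use. Bell et al. [3] had earlier related the privacy loss of a certified mechanism to the probability that its prover is rejected. Gong and Meng [11] show that conditioning a pure DP mechanism on a fixed output event at most doubles $\varepsilon$. Selective deletion also appears in robust testing as subtractive contamination [17], where the adversary tries to make the hypotheses harder to distinguish rather than easier. Our geometric language is that of [13,6].

Our protocols combine known tools. Giving a signed output to a random party is due to Garay et al. [9], who study optimal fairness under a utility-based measure. Hiding the decisive round is the technique of [16,12], and our two-party protocol is a variant of the Gordon–Katz protocol [12]. Absorbing a statistical error by mixing with the uniform distribution appears in [1]. Attacks through backup values go back to Cleve [5]. What we add in Section 6 is the privacy analysis and the matching lower bound for each $t\ge n/2$.

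### 1.4 Open Directions

For a particular mechanism on $\mathbb Z^d$, Theorem 2 determines the effect of leaking the noise only up to a factor of two, and only for the non-aborting output. Theorem 4 concerns protocols that realize the target mechanism with negligible error. We do not know whether an inverse-polynomial perturbation, as in Theorem 5, can remove the loss for all mechanisms with a large range.

## 2 Preliminaries and Notation

Throughout, $\varepsilon\ge0$, $K=e^\varepsilon$, $\gamma\in[0,1)$ and $x_+=\max\{x,0\}$. Ranges are countable. For a distribution $P$ and a function $\phi$, we write $P\phi$ for the expectation. The security parameter is $\kappa$.

### 2.1 Differential Privacy

For adjacent databases $D,D'$ we write $P=\mathcal M(D)$ and $Q=\mathcal M(D')$. The *advantage* of an event $S$ is $P(S)-KQ(S)$. The *privacy profile* $\delta_{\mathcal M}(\varepsilon)$ is the supremum of the advantage over events and ordered adjacent pairs [2]. The mechanism is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M}(\varepsilon)\le\delta$.

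**Definition 1.** Let $\mathcal C\subseteq[0,1]^2$ be a compact convex set that contains all points with $y\le x$ and is invariant under $\rho(x,y)=(1-y,1-x)$. Its upper boundary $F(x)=\max\{y:(x,y)\in\mathcal C\}$ is a *power curve*. A mechanism is *$F$-private* if $P\phi\le F(Q\phi)$ for all adjacent pairs and all $\phi:\mathcal R\to[0,1]$.

A power curve is concave, continuous and non-decreasing, and $1-F$ is a symmetric trade-off function in the sense of [6]. The condition $(\varepsilon,\delta)$-DP is $F$-privacy for
$$F_{\varepsilon,\delta}(x)=\min\{1,\ \delta+Kx,\ 1-(1-\delta-x)/K\}.$$
By intersecting these regions over all $\varepsilon$, having a profile at most a given one is also $F$-privacy for some $F$.

We use the computational notions of [15], with non-uniform tests. An ensemble is $(\varepsilon,\delta)$-*IND-CDP* if every efficiently decidable event has advantage at most $\delta+\mathrm{negl}(\kappa)$. It is $(\varepsilon,\delta)$-*SIM-CDP* if on every database it is computationally indistinguishable from one fixed $(\varepsilon,\delta)$-DP ensemble. For constant $\varepsilon$, SIM-CDP implies IND-CDP. A mechanism is $(\alpha,\beta)$-*accurate* if on every database its error exceeds $\alpha$ with probability at most $\beta$.

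### 2.2 Secure Multiparty Computation

We use the standalone model [10], with synchronous rounds, secure channels and broadcast. Adversaries are static, rushing, non-uniform and polynomial-time. A *fail-stop* adversary follows the protocol except that it may stop sending messages.

The functionality $\mathcal F_{\mathcal M}$ collects the inputs into a database $\bar D$ and gives one sample of $\mathcal M(\bar D)$ to all parties. Under SwA, the adversary may replace the output of all honest parties by $\perp$ after seeing the sample. Under fairness it must decide beforehand. No abort occurs if nobody is corrupted.

We write $\mathrm{Out}$ for the public output and call $\Pr[\mathrm{Out}=\perp]$ the *abort probability*. Bounds on it are assumed for every database. As in [14], privacy refers to the database actually used, so we treat the inputs submitted for the corrupted parties as given. Privacy *with respect to $D_H$* fixes the adversary and its inputs and varies an honest record. Privacy *with respect to $\bar D$* varies any record, and the adversary may know $\bar D$ as auxiliary input.

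## 3 The Model of Aborts and the Main Theorem

**Definition 2 ([14]).** Let $\mathcal M(D)=f(D)+Z$, where $Z$ has law $\mu$ on an abelian group $\mathcal R$. Let $\mathrm{leak}\subseteq\{\mathrm{DB},\mathrm{sample},\mathrm{outcome}\}$. A randomized aborter $A$ is shown the corresponding entries of $(D,Z,f(D)+Z)$. The mechanism $\mathcal M'_A$ returns $\perp$ if $A$ aborts, and $f(D)+Z$ otherwise. Conditioning it on not returning $\perp$ gives $\mathcal M'_{A\ne\perp}$.

Let $\Delta_{\mathrm{leak}}(\mathcal M)$ and $\Delta^{\ne\perp}_{\mathrm{leak}}(\mathcal M)$ be the suprema of the profiles of these two mechanisms at $\varepsilon$, over aborters whose abort probability is at most $\gamma$ on every database.

### 3.1 Statement of the Main Theorem

For a power curve $F$, let $x^*$ be the unique solution of $F(x^*)=1-x^*$. Define the following quantities, where $x,x'$ range over $[0,1]$:
$$
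\begin{aligned}
\delta_F&=\max_x\ \{F(x)-Kx\},\\
B&=\max_x\ \{F(x)-K(x-\gamma)_+\},\\
G&=\max_x\ \max\{F(x)-K(1-\gamma)x,\ \ \gamma+(1-\gamma)F(x)-Kx\},\\
W&=\max\Big\{\frac{F(x)}{1-F(x')+F(x)}-\frac{Kx}{1-x'+x}\ :\ 0\le x'-x\le\gamma,\ F(x')-F(x)\le\gamma\Big\}.
\end{aligned}
$$

**Theorem 1 (Main theorem).** *For every power curve $F$, every $\varepsilon\ge0$ and every $\gamma\in[0,1)$, the maxima of $\Delta_{\mathrm{leak}}$ and $\Delta^{\ne\perp}_{\mathrm{leak}}$ over $F$-private additive-noise mechanisms are as follows. Each is attained by a mechanism with a one-bit database and a finite cyclic range.*

| leak | $\max\Delta_{\mathrm{leak}}$ | $\max\Delta^{\ne\perp}_{\mathrm{leak}}$ |
|---|---|---|
| None | $\delta_F$ | $\delta_F$ |
| DB | $G$ | $\delta_F$ |
| Outcome | $\delta_F$ | $W$ |
| Two or three items | $B$ | $\min\{1,B/(1-\gamma)\}$ |
| Sample | $\min\{B,1-x^*\}$ | $\min\{1,B/(1-\gamma)\}$ |

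The maxima are the same over mechanisms whose profile *equals* that of a given additive-noise mechanism $\mathcal M$. To see this, run $\mathcal M$ and the extremal mechanism independently on disjoint records, and let the aborter ignore the first component. Hence no better bounds can be stated in terms of the profile of the target.

### 3.2 Useful Lemmas

**Lemma 1.** *The function $F(x)-x$ has maximum $1-2x^*$, attained at $x^*$. If $\gamma\le x^*$, then $B$ is attained at some $\hat x\in[\gamma,x^*]$, and $B\le1-x^*$. If $\gamma\ge x^*$, then $B$ is attained at $\hat x=\gamma$, and $B=F(\gamma)\ge1-x^*$.*

*Proof.* For $(x,y)\in\mathcal C$, the midpoint of $(x,y)$ and $\rho(x,y)$ is $(m,1-m)$, where $m=(1-y+x)/2$. It lies in $\mathcal C$, so $m+F(m)\ge1$ and $m\ge x^*$. This says $y-x\le1-2x^*$.

By concavity, $F(x)-x$ is non-increasing on $[x^*,1]$. As $K\ge1$, the objective defining $B$ is non-increasing on $[\max\{\gamma,x^*\},1]$. It is non-decreasing on $[0,\gamma]$, and the remaining claims follow. $\square$

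**Lemma 2 (Extremal mechanism).** *For every finite $X\subset[0,1]$ there are $k\ge1$ and an $F$-private mechanism $\mathcal N(b)=kb+Z$ from $\{0,1\}$ to $\mathbb Z_{2k}$ with the following property. With $P=\mathcal N(0)$ and $Q=\mathcal N(1)$, there are nested sets $(S_x)_{x\in X}$ such that $Q(S_x)=x$ and $P(S_x)=F(x)$. If $x\le x^*$, then $S_x$ and $S_x-k$ are disjoint.*

*Proof.* Let $\Gamma$ be the path that goes from $(0,0)$ to $(0,F(0))$ and then follows the graph of $F$. It consists of the highest point of $\mathcal C$ on each line $x+y=\sigma$, for $0\le\sigma\le2$. The map $\rho$ preserves $y-x$ and replaces $\sigma$ by $2-\sigma$. It therefore reverses $\Gamma$ and fixes $(x^*,1-x^*)$.

Choose a finite $\rho$-invariant subset of $\Gamma$ containing this fixed point, both endpoints, and $(x,F(x))$ for all $x\in X$. List it in order as $g_0,\dots,g_{2k}$, and put $(q_i,p_i)=g_i-g_{i-1}$. By symmetry, $p_{2k+1-i}=q_i$ for all $i$.

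For $1\le i\le k$, let $z_i=i$ and $z_{2k+1-i}=i+k$ in $\mathbb Z_{2k}$. Define the noise by $\mu(z_i)=p_i$ for $1\le i\le 2k$. Then $P(z_i)=p_i$ and $Q(z_i)=\mu(z_{2k+1-i})=q_i$.

The ratios $p_i/q_i$ are non-increasing by concavity. By the Neyman–Pearson lemma, every point $(Q\phi,P\phi)$ lies on or below the polygon through the $g_i$, and hence in $\mathcal C$. Translation by $k$ exchanges $P$ and $Q$, so $\mathcal N$ is $F$-private. Finally, take $S_x=\{z_1,\dots,z_i\}$, where $g_i=(x,F(x))$. If $x\le x^*$, then $i\le k$, which gives the disjointness. $\square$

## 4 Exact Bounds in the Model of Aborts

Propositions 1 to 4 prove the rows of Theorem 1. For the upper bounds, we fix an adjacent pair and an aborter. Let $P',Q'$ be the output laws, $P^*,Q^*$ their conditioned versions, and $u,v\le\gamma$ the respective abort probabilities. For $S\subseteq\mathcal R$ we write $y=P(S)$ and $x=Q(S)$, unless stated otherwise. The lower bounds use Lemma 2, with $X$ containing the relevant maximizers.

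### 4.1 Independent Aborts and Dependence On Database Only

**Proposition 1.** *Theorem 1 holds for $\mathrm{leak}\subseteq\{\mathrm{DB}\}$. Moreover, $G\le\delta_F+(1-\delta_F)\gamma$.*

*Proof.* On each database the decision is independent of the outcome, so $P^*=P$ and $Q^*=Q$. With no leakage, $\mathcal M'_A$ is a post-processing of $\mathcal M$. This gives the three upper bounds $\delta_F$, as in [14]. They are attained by never aborting.

With database leakage, $S$ has advantage
$$(1-u)y-K(1-v)x\le F(x)-K(1-\gamma)x,$$
and $S\cup\{\perp\}$ has advantage
$$u+(1-u)y-K\big(v+(1-v)x\big)\le\gamma+(1-\gamma)F(x)-Kx.$$
For $S=S_x$, equality holds with $(u,v)=(0,\gamma)$ and $(u,v)=(\gamma,0)$, respectively. Both right-hand sides are at most $\gamma+(1-\gamma)(F(x)-Kx)$, which gives the last claim. $\square$

*Remark 1.* Lemma 10 of [14] gives $\delta+K\gamma$ as a lower bound for database leakage. By Proposition 1, this value is never reached when $\varepsilon,\gamma>0$. The argument there takes all of the aborted mass out of one event, which in general requires seeing the outcome.

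### 4.2 Dependence On Outcome Only

The optimal aborter suppresses the outcomes in a window of likelihood ratios.

**Proposition 2.** *Theorem 1 holds for $\mathrm{leak}=\{\mathrm{outcome}\}$. Moreover, $W\le\delta_F+\frac{\gamma}{1-\gamma}(1-2x^*)$.*

*Proof.* The entry $\delta_F$ follows from post-processing. Let $a(s)$ be the probability that outcome $s$ is kept. Put $x=Q(a1_S)$, $y_1=P(a1_S)$ and $y_2=y_1+u$. Applying $F$-privacy to $a1_S$ and to $a1_S+1-a$ gives $y_1\le F(x)$ and $y_2\le F(x+v)$. The conditioned advantage is
$$\frac{y_2-u}{1-u}-\frac{Kx}{1-v}.\tag{1}$$
For fixed $x$ and $y_2\le1$, this expression is non-increasing in both $u$ and $v$.

If $y_2\le F(x)$, then (1) is at most $F(x)-Kx$, the objective of $W$ at $x'=x$. Otherwise, continuity gives $x'\in[x,x+v]$ with $F(x')=y_2$. Then $x'-x\le v$ and $F(x')-F(x)\le u$. Substituting these smaller values for $v$ and $u$ in (1) gives the objective of $W$ at a feasible pair. So (1) is at most $W$.

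Conversely, let $(x,x')$ attain $W$. In the extremal mechanism, abort exactly on $S_{x'}\setminus S_x$. The abort probabilities are $F(x')-F(x)$ and $x'-x$, and $S_x$ has conditioned advantage $W$.

For the last claim, put $d=P^*(S)-Q^*(S)$ and $\phi=a1_S+Q^*(S)(1-a)$. Then $Q\phi=Q^*(S)$ and $P\phi=P^*(S)-ud$. Hence the conditioned advantage is at most $\delta_F+ud$. By Lemma 1, $(1-u)d=P\phi-Q\phi\le1-2x^*$. $\square$

### 4.3 Dependence On Two or More Items

**Proposition 3.** *Theorem 1 holds when $|\mathrm{leak}|\ge2$. The upper bounds hold for every leakage type.*

*Proof.* We have $P'(S)\le y$ and $Q'(S)\ge(x-\gamma)_+$, so $S$ has advantage at most $B$. The advantage of $S\cup\{\perp\}$ is at most $\min\{1,y+\gamma\}-Kx$. If $x\ge\gamma$, this is at most $y-K(x-\gamma)\le B$. If $x<\gamma$, it suffices to show
$$\min\{1,y+\gamma\}-x\le F(\gamma),$$
since $F(\gamma)\le B$. Both $(x,y)$ and $(1-y,1-x)$ lie in $\mathcal C$. If $\gamma\ge1-y$, then $F(\gamma)\ge1-x$. Otherwise the segment between these two points contains $(\gamma,\gamma+y-x)$, so $F(\gamma)\ge\gamma+y-x$.

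After conditioning, the probabilities of $S$ and of its complement grow by a factor of at most $1/(1-\gamma)$. Therefore
$$P^*(S)-KQ^*(S)\le\frac{\min\{y,1-\gamma\}-K(x-\gamma)_+}{1-\gamma}\le\min\Big\{1,\frac B{1-\gamma}\Big\}.\tag{2}$$

In the extremal mechanism, any two leaked items determine the bit and the outcome. Take $\hat x\ge\gamma$ from Lemma 1. Abort with probability $\gamma/\hat x$ when the bit is $1$ and the outcome lies in $S_{\hat x}$, reading $0/0$ as $0$. Then $S_{\hat x}$ has advantage $F(\hat x)-K(\hat x-\gamma)=B$. Any two items also determine the sample, so the conditioned lower bound follows from the attack in Proposition 4. $\square$

### 4.4 Dependence On Sample Only

**Proposition 4.** *Theorem 1 holds for $\mathrm{leak}=\{\mathrm{sample}\}$.*

*Proof.* Given the upper bounds of Proposition 3, the only one left to prove is $1-x^*$. Translate the outputs so that $f(D)=0$, and put $w=f(D')$. Let $\nu\le\mu$ be the part of the noise measure that the aborter keeps. Since $u=v$, adding $\perp$ to an event does not increase its advantage. With $I=S\setminus(S-w)$, the advantage of $S$ is
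$$\nu(S)-K\nu(S-w)\le\nu(I)\le P(I).$$
The sets $I$ and $I-w$ are disjoint, so $P(I)+Q(I)=\mu(I)+\mu(I-w)\le1$. Lemma 1 gives $P(I)-Q(I)\le1-2x^*$. Adding the two inequalities yields $P(I)\le1-x^*$.

For the lower bounds, first let $\gamma\le x^*$, and take $\hat x\in[\gamma,x^*]$ from Lemma 1. In the extremal mechanism, abort with probability $\gamma/\hat x$ when $Z\in S_{\hat x}-k$. This set has noise mass $Q(S_{\hat x})=\hat x$, so the abort probability is $\gamma$ on both databases. It is disjoint from $S_{\hat x}$, so
$$P'(S_{\hat x})=F(\hat x),\qquad Q'(S_{\hat x})=\hat x-\gamma.$$
The advantages are $B$ and $B/(1-\gamma)$. If $\gamma>x^*$, run the same attack with budget $x^*$. Its advantages are $1-x^*$ and $1$, which meet the upper bounds. $\square$

This proves Theorem 1. To obtain Table 1, take $F=F_{\varepsilon,\delta}$, for which $\delta_F=\delta$ and $x^*=(1-\delta)/(K+1)$. For $\gamma\le x^*$, the value $B=\delta+K\gamma$ is attained at $x=\gamma$, and $G=\delta+(1-\delta)\gamma$ is attained at $x=0$. The pair $(x,x')=(x^*-\gamma/K,x^*)$ and Proposition 2 give
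$$\delta+\gamma\Big(\frac{1-x^*}{1-\gamma/K}-\frac{x^*}{1-\gamma}\Big)\le W\le\delta+\frac{\gamma(1-2x^*)}{1-\gamma}.$$
Both sides are $\delta+(1-2x^*)\gamma+O(\gamma^2)$.

### 4.5 Mechanism-specific Bounds

The danger of leaking the noise is not peculiar to cyclic groups.

**Theorem 2.** *Let $\gamma>0$, and let $\mathcal M=f+Z$ have range $\mathbb Z^d$, where $f$ differs on some adjacent pair. For every $\varepsilon\ge0$, both $\Delta_{\{\mathrm{sample}\}}(\mathcal M)$ and $\Delta^{\ne\perp}_{\{\mathrm{sample}\}}(\mathcal M)$ are at least $\gamma/2$. Moreover,*
$$\Delta^{\ne\perp}_{\{\mathrm{sample}\}}(\mathcal M)\ge\tfrac12\,\Delta^{\ne\perp}_{\{\mathrm{DB},\mathrm{sample},\mathrm{outcome}\}}(\mathcal M).$$

*Proof.* Consider an adjacent pair with $f(D)=0$ and $f(D')=w\ne0$, after translation. Colour $z$ by the parity of $\lfloor\langle z,w\rangle/\langle w,w\rangle\rfloor$. Every monochromatic set $I$ is disjoint from $I-w$.

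Let $c$ be the least integer for which $S_0=\{z:\langle z,w\rangle\le c\}$ has noise mass above $\gamma$. Then $Q(S_0)\le\gamma<P(S_0)$. One colour class $I$ of $S_0$ has $P(I)\ge P(S_0)/2$. Abort exactly when $Z\in I-w$, which has probability $Q(I)\le\gamma$. Then $P'(I)=P(I)$ and $Q'(I)=0$, which proves the first claim.

For the second claim, put
$$g(S)=\min\{P(S),1-\gamma\}-K(Q(S)-\gamma)_+.$$
By (2), no aborter gives $S$ a conditioned advantage above $g(S)/(1-\gamma)$. Pairs with $f(D)=f(D')$ can be ignored, since for them $g(S)\le\min\{\gamma,1-\gamma\}$, and the set $S_0$ above achieves at least this value.

The function $g$ is subadditive on disjoint unions. So some colour class $I$ of $S$ has $g(I)\ge g(S)/2$. Let the aborter remove noise mass exactly $\gamma$, taking it first from $I-w$, then from outside $I\cup(I-w)$, and last from $I$. The masses left in $I$ and $I-w$ are $\min\{P(I),1-\gamma\}$ and $(Q(I)-\gamma)_+$. Thus $I$ has conditioned advantage $g(I)/(1-\gamma)$. $\square$

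For counting queries, two standard mechanisms admit exact values.

*The geometric mechanism.* Let $K>1$ and $\mu(z)\propto K^{-|z|}$. The set $T=\{-1,-3,\dots\}$ has mass $K/(K+1)^2$, and $\mu(T+1)=K\mu(T)$. For $\gamma\le\mu(T)$, remove noise mass $\gamma$ from $T$. With $f(D)=0$ and $f(D')=1$, the event $T+1$ has advantage $K\gamma$. By Proposition 3, the sample-only values are exactly $K\gamma$ and $K\gamma/(1-\gamma)$, the same as under full leakage.

*The discrete Gaussian [4].* Let $\mu(z)\propto e^{-z^2/2\sigma^2}$, with distribution function $\Phi$. The likelihood ratio is monotone, so the mechanism is $F$-private for the polygon through the points $(\Phi(j-1),\Phi(j))$. Let $\gamma=\Phi(j-1)$ for an integer $j\ge-\varepsilon\sigma^2-1/2$. The slope to the right of $\gamma$ is $e^{-(2j+1)/2\sigma^2}\le K$, so $B=\Phi(j)$. Suppressing all outcomes $s\le j$ on $D'$ attains this. The full-leakage value of $\Delta$ is therefore exactly $\gamma+\mu(j)$.

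## 5 DP of Ideal Protocol Executions

**Corollary 1.** *Over $F$-private mechanisms and ideal adversaries with abort probability at most $\gamma$, the worst-case $\delta$-parameters of the public output at $\varepsilon$ are as follows.*

| Execution | $\mathrm{Out}$ w.r.t. $D_H$ | $\mathrm{Out}_{\ne\perp}$ w.r.t. $D_H$ | $\mathrm{Out}$ w.r.t. $\bar D$ | $\mathrm{Out}_{\ne\perp}$ w.r.t. $\bar D$ |
|---|---|---|---|---|
| SwA | $\delta_F$ | $W$ | $B$ | $\min\{1,B/(1-\gamma)\}$ |
| Fair | $\delta_F$ | $\delta_F$ | $G$ | $\delta_F$ |

*Proof.* We use the correspondence of [14, Lemmas 12–15]. With respect to $D_H$, the decision to abort depends on the outcome under SwA, and on no leaked item under fairness. With respect to $\bar D$, it may also depend on the database. The upper bounds of Propositions 1 to 3 do not use additivity, so they apply.

For the lower bounds, give the bit of Lemma 2 to an honest party in the first two columns, and to a corrupted party in the last two. The ideal adversary then has the information that the corresponding aborter needs. $\square$

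In particular, fairness helps even when aborts are disclosed. In the range of Table 1, it reduces the loss with respect to $\bar D$ from $K\gamma$ to $(1-\delta)\gamma$.

## 6 DP and Accuracy of MPC Protocols

In this section $n,t,\varepsilon,\gamma$ are rational constants. A mechanism is *efficient* if it can be sampled in polynomial time up to negligible statistical error.

We describe protocols using a *dealer*, which collects the inputs and then sends messages one at a time. Before each message the adversary may halt the dealer, in which case all parties are told.

Assuming enhanced trapdoor permutations, the GMW protocol emulates any efficient dealer against any number of corruptions [10, Chapter 7]. That is, each real adversary has a simulator in the dealer model for which the joint distribution of its view and the honest outputs is computationally indistinguishable from the real one. The simulator submits the inputs to which the corrupted parties commit, so a fail-stop adversary uses its prescribed inputs.

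Indistinguishability survives conditioning on $\mathrm{Out}\ne\perp$, because this event has probability at least $1-\gamma$. To prove SIM-CDP, it is therefore enough to prove DP in the dealer model for some constant bound on the abort probability that exceeds $\gamma$.

### 6.1 Optimal Protocols with Security-with-abort

Define
$$\lambda=\frac{n-t}n,\qquad\Lambda=\ln\frac1{\lambda\max\{\lambda,1-\gamma\}}=\ln\frac n{n-t}+\ln\frac1{1-\min\{\gamma,t/n\}}.$$

**Theorem 3.** *Assume enhanced trapdoor permutations. Let $t<n$, let $\eta>0$ be a constant, and let $\mathcal M$ be efficient and $(\varepsilon,\delta)$-DP, with a range of any size. Some protocol realizes $\mathcal F_{\mathcal M}$ with abort and has the following property. Against at most $t$ corruptions and abort probability at most $\gamma$, the output $\mathrm{Out}_{\ne\perp}$ is $\big(\varepsilon+\Lambda+\eta,\ e^\eta\delta/(1-\gamma)\big)$-SIM-CDP with respect to $\bar D$.*

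*Proof.* Define $\gamma_1>\gamma$ by $1-\gamma_1=e^{-\eta/2}(1-\gamma)$. Choose a constant integer $r$ with $1-\frac1{r(1-\gamma_1)}\ge e^{-\eta/2}$. The protocol is as follows.

1. The dealer samples $s\leftarrow\mathcal M(\bar D)$, signs it under a fresh key, and announces the verification key. If it is halted before this, everyone outputs $\perp$.
2. The dealer draws $i^*$ uniformly from $\{1,\dots,nr\}$. For $i=1,\dots,nr$, it sends a private message to party $i\bmod n$. This message is the signed value if $i=i^*$, and blank otherwise.
3. When the dealer finishes or is halted, a party holding the signed value broadcasts it. Everyone outputs the first validly signed value that was broadcast, or $\perp$ if there is none.

Forgeries have negligible probability, so we analyze the experiment in which they are discarded. There the honest parties all output $s$ or all output $\perp$. A simulator that knows $s$ can run the whole experiment and tell which happens. The protocol is thus secure with abort.

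Fix $\bar D$ and an adversary with abort probability at most $\gamma_1$. Let $a(s)$ be the probability of not aborting given $s$. Let $T$ be the number of messages that the adversary allows in step 2 when all messages are blank. This variable is independent of $(s,i^*)$, and the signed value is delivered exactly when $i^*\le T$. Hence $a(s)\le c$, where $c=\mathbb E[T]/(nr)$. In particular, $c\ge1-\gamma_1$.

At least $(n-t)\lfloor T/n\rfloor$ of the first $T$ messages go to honest parties. If $i^*$ is one of them, the output is $s$. Therefore
$$a(s)\ge\lambda(c-1/r)\ge e^{-\eta/2}\lambda c.$$
The mean $\bar a$ of $a(s)$ is at most $c$. It is at least both $e^{-\eta/2}\lambda c$ and $(1-\gamma_1)c$. So for all $s$,
$$e^{-\eta/2}\lambda\le\frac{a(s)}{\bar a}\le L,\qquad\text{where }L=\frac{e^{\eta/2}}{\max\{\lambda,1-\gamma\}}.$$
The ratio $a(s)/\bar a$ is the density of the conditioned output with respect to $\mathcal M(\bar D)$. For adjacent databases it follows that
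$$P^*(S)\le LP(S)\le LKQ(S)+L\delta\le e^{\varepsilon+\Lambda+\eta}Q^*(S)+L\delta.\qquad\square$$

The loss $\Lambda$ is unavoidable, already for an additive-noise mechanism. Let party $i$ hold $D_i\in\{0,1\}^\kappa$, each bit being one record. Define $\mathcal M_\oplus(D)=f(D)\oplus Z$, where $f(D)=\bigoplus_iD_i$ and the bits of $Z$ are independently $1$ with probability $q=1/(K+1)$. This mechanism is $(\varepsilon,0)$-DP.

**Theorem 4.** *Let $n/2\le t<n$, $\varepsilon>0$ and $\gamma>0$. Let $\Pi$ be a polynomial-time protocol that realizes $\mathcal F_{\mathcal M_\oplus}$ with abort against at most $t$ corruptions, and let $\varepsilon'$ be a constant. Suppose that $\mathrm{Out}_{\ne\perp}$ is $(\varepsilon',\mathrm{negl})$-IND-CDP with respect to $\bar D$ for every fail-stop adversary with $t$ corruptions and abort probability at most $\gamma$. Then $\varepsilon'\ge\varepsilon+\Lambda$.*

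The proof is in Appendix A. Together, Theorems 3 and 4 give the infimum stated in the abstract.

### 6.2 Two-party Computation with a Small Range

**Theorem 5.** *Assume enhanced trapdoor permutations. Let $\varepsilon>0$, and let $\mathcal M$ be efficient, $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate, with an efficiently enumerable range of polynomial size $N$. For every polynomial $p\ge1$, there is a polynomial-time two-party protocol whose honest executions give both parties the same output and never abort. Against one corruption and abort probability at most $\gamma$, it satisfies the following.*

- *The adversary's view and $\mathrm{Out}$ are $(\varepsilon,\delta)$-SIM-CDP with respect to $D_H$.*
- *$\mathrm{Out}_{\ne\perp}$ is $(\varepsilon,\delta)$-SIM-CDP and $(\alpha,\beta+1/p)$-accurate with respect to $\bar D$.*

For these mappings, [14, Theorem 12] gives the same accuracy but only $(\varepsilon,\delta+(K+1)/p)$-IND-CDP. That theorem also covers large ranges when an input domain is small, which Theorem 5 does not.

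*Proof.* Set
$$\theta=\frac1{2p},\qquad\eta=\frac{K-1}{K+1}\cdot\frac\theta N,\qquad\xi=\frac{\eta(1-\gamma)}4,\qquad r=\lceil N/\xi^2\rceil.$$
Let $U$ be uniform on the range. A *decoy* is a sample of $U$ with probability $\xi$, and $\perp$ otherwise.

The dealer draws $s$ from $\tilde P=(1-\theta)\mathcal M(\bar D)+\theta U$, and $i^*$ uniformly from $\{1,\dots,r\}$. It sends $m_1,\dots,m_{r+1}$ privately to the two parties in alternation. Here $m_i=s$ for $i\ge i^*$, and the earlier messages are independent decoys. Each party outputs the last message it received, or $\perp$ if it received none. In an honest execution both output $s$. For a fixed adversary, the whole execution is a post-processing of $s$, which proves the first item.

Fix $\bar D$ and an adversary with abort probability at most $(1+\gamma)/2$. Let $T$ be the number of messages delivered, and let $T^\circ$ be this number when every message is a decoy. The event $T\ge i$ depends only on the adversary's coins and $m_1,\dots,m_{i-1}$. So $c=\Pr[T\ge i^*\mid s]$ does not depend on $s$. A decoy equals $s$ with probability $\xi/N$, so
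$$\Pr[T=i^*\mid s]=\frac1r\sum_{i=1}^r\Pr[T^\circ=i\mid m_i=s]\le\frac N{\xi r}\le\xi.$$

Let $a(s)$ be the probability, given $s$, that the honest party's last message has index at least $i^*$. This happens whenever $T>i^*$, and only if $T\ge i^*$. Thus $c-\xi\le a(s)\le c$. The honest party's decoys are independent of $T$ and $i^*$. Hence, for some $b\in[0,\xi]$,
$$\Pr[\mathrm{Out}=s]=a(s)\tilde P(s)+b/N\qquad\text{for all }s.$$
With $\bar a=\tilde Pa$, the probability of not aborting is $\bar a+b\ge(1-\gamma)/2$. Every event $S$ therefore satisfies
$$|P^*(S)-\tilde P(S)|=\frac{\big|\tilde P\big((a-\bar a)1_S\big)+b\big(U(S)-\tilde P(S)\big)\big|}{\bar a+b}\le\frac{4\xi}{1-\gamma}=\eta.$$
For adjacent databases and non-empty $S$, this gives
$$P^*(S)-KQ^*(S)\le(1-\theta)\delta-(K-1)\frac\theta N+(K+1)\eta\le\delta.$$
Finally, the error exceeds $\alpha$ with probability at most $\beta+\theta+\eta+\mathrm{negl}(\kappa)$, which is at most $\beta+1/p$ for large $\kappa$. $\square$

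## References

1. Balcer, V., Vadhan, S.: Differential privacy on finite computers. ITCS 2018. arXiv:1709.05396
2. Balle, B., Barthe, G., Gaboardi, M.: Privacy profiles and amplification by subsampling. J. Priv. Confidentiality 10(1) (2020)
3. Bell, Z.R., Goldwasser, S., Kim, M.P., Watson, J.L.: Certifying private probabilistic mechanisms. CRYPTO 2024
4. Canonne, C., Kamath, G., Steinke, T.: The discrete Gaussian for differential privacy. J. Priv. Confidentiality 12(1) (2022)
5. Cleve, R.: Limits on the security of coin flips when half the processors are faulty. STOC 1986
6. Dong, J., Roth, A., Su, W.J.: Gaussian differential privacy. J. R. Stat. Soc. B 84(1), 3–37 (2022)
7. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. TCC 2006
8. Erdős, P., Ko, C., Rado, R.: Intersection theorems for systems of finite sets. Quart. J. Math. 12, 313–320 (1961)
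9. Garay, J., Katz, J., Tackmann, B., Zikas, V.: How fair is your protocol? A utility-based approach to protocol optimality. PODC 2015. ePrint 2015/187
10. Goldreich, O.: The Foundations of Cryptography, Volume 2: Basic Applications. Cambridge University Press (2004)
11. Gong, R., Meng, X.L.: Congenial differential privacy under mandated disclosure. FODS 2020. arXiv:2008.10202
12. Gordon, S.D., Katz, J.: Partial fairness in secure two-party computation. EUROCRYPT 2010
13. Kairouz, P., Oh, S., Viswanath, P.: The composition theorem for differential privacy. ICML 2015
14. Meisingseth, F.: On aborts in differential privacy. Manuscript
15. Mironov, I., Pandey, O., Reingold, O., Vadhan, S.: Computational differential privacy. CRYPTO 2009
16. Moran, T., Naor, M., Segev, G.: An optimally fair coin toss. TCC 2009
17. Vallinayagam, S., Pensia, A., Jog, V.: On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741 (2026)

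## A Deferred Proofs

### A.1 Proof of Theorem 4

Put $h=n-t\le n/2$. We use the Erdős–Ko–Rado theorem [8]: a family of pairwise intersecting $h$-subsets of an $n$-set has at most $\binom{n-1}{h-1}=\lambda\binom nh$ members.

Consider an honest execution of $\Pi$ on $D$, with $R$ rounds. Except with negligible probability, all parties output the same string $y$. Its law is computationally indistinguishable from $\mathcal M_\oplus(D)$.

For an $h$-set $H$ and $0\le i\le R$, define the *backup* $b_{H,i}\in\{0,1\}^\kappa\cup\{\perp\}$ as the output of the first party of $H$ if everyone outside $H$ falls silent after round $i$. It is efficiently computable from the inputs, random tapes and views of $H$ after round $i$. Call a string $b$ *plausible* if $|b\oplus f(D)|\le q\kappa+\kappa^{2/3}$, where $|\cdot|$ is Hamming weight.

**Step 1: except with negligible probability, every backup is $\perp$ or plausible.**

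Fix $D,H,i$ and corrupt the complement of $H$. On $D$, fall silent after round $i$ with a constant probability in $(0,\gamma)$. Otherwise, and on all other databases, behave honestly. The abort probability is at most $\gamma$ for large $\kappa$.

On a neighbour of $D$, Hoeffding's inequality shows that the output is implausible for $D$ with negligible probability. By the privacy assumption, the same holds on $D$. So $b_{H,i}$ is an implausible string with negligible probability. Non-uniformity lets us choose the worst $D$ and $i$ for each $\kappa$, and a union bound over $(H,i)$ finishes the step.

**Step 2: for uniform $D$, except with negligible probability, every backup other than $\perp$ is within distance $O(\kappa^{2/3})$ of $y$.**

Since $h\le t$, we may apply security to the adversary that corrupts $H$, has no auxiliary input, behaves honestly, and outputs its list of backups. Its simulator submits inputs $\bar D_j$ for $j\in H$ and learns at most
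$$s=\bigoplus_{j\in H}\bar D_j\ \oplus\ \bigoplus_{j\notin H}D_j\ \oplus\ Z.$$
The middle term is uniform, so $Z$ is independent of the pair consisting of $s$ and the simulator's view. Moreover, $f(D)=c\oplus Z$, where $c=s\oplus\bigoplus_{j\in H}(D_j\oplus\bar D_j)$ is determined by this pair.

Condition on this pair. For each string $b$ in the simulated list, $|b\oplus f(D)|$ is a sum of independent bits with mean $q\kappa+(1-2q)|b\oplus c|$. By Hoeffding's inequality, except with negligible probability, every plausible $b$ in the list has $|b\oplus c|\le2\kappa^{2/3}/(1-2q)$. Any two plausible entries are thus within distance $O(\kappa^{2/3})$.

This property can be tested efficiently given $D$, so it also holds for the real list. That list contains $b_{H,R}=y$, and Step 1 gives the claim.

**Step 3: vetoes.**

Let $T_H$ be the first $i$ with $b_{H,i}\ne\perp$, or $\infty$ if there is none. Let $V_H$ be the minimum of $T_{H'}$ over $h$-sets $H'$ disjoint from $H$. Let $g_H$ be the backup at time $V_H$ of the first such $H'$ attaining the minimum.

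For uniform $D$, we have $1\le V_H\le R$ except with negligible probability. Indeed, $b_{H',R}=y$, while $b_{H',0}$ is independent of the uniform string $f(D)$. It is therefore almost never plausible, so by Step 1 it is $\perp$.

Call $H$ *early* if $T_H<V_H$, and let $\varphi_H(D)$ be the probability of this event. Two disjoint sets cannot both be early. By the Erdős–Ko–Rado theorem, for every $D$, the average of $\varphi_H(D)$ over $H$ is at most $\lambda$.

A rushing adversary that corrupts the complement of $H$ learns $g_H$ before sending its messages of round $V_H$. It can then *veto*, by withholding these and all later messages. The public output becomes $b_{H,V_H-1}$, which is $\perp$ unless $H$ is early. Without a veto, the public output is $y$.

**Step 4: choosing the databases.**

Fix a constant $m$ with $q^m<\gamma$, and take $\ell=\lfloor\kappa/m\rfloor$ disjoint blocks of $m$ positions. For a block $J$, let $E_J$ be the event that $y$ differs from $f(D)$ at every position of $J$. Call $(D,J)$ *good* if the following hold for every $H$:

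- (a) With probability at least $1-\kappa^{-1/6}$, we have $1\le V_H\le R$ and $g_H$ agrees with $y$ on $J$.
- (b) $\big|\Pr[H\text{ is early and }E_J]-q^m\varphi_H(D)\big|\le\kappa^{-1/6}$.

A uniform pair $(D,J)$ is good with probability $1-o(1)$. For (a), Step 2 shows that $g_H$ and $y$ disagree on an $O(\kappa^{-1/3})$ fraction of the blocks, and Markov's inequality applies.

For (b), fix $D$. Up to negligible errors, the events $E_J$ have probability $q^m$ and are pairwise uncorrelated. With suitable signs, the Cauchy–Schwarz inequality gives
$$\sum_J\big|\mathrm{Cov}(1_{H\text{ early}},1_{E_J})\big|\le\mathrm{Var}\Big(\sum_J\pm1_{E_J}\Big)^{1/2}=O(\sqrt\ell).$$
The quantity in (b) thus has average $O(\kappa^{-1/2})$ over $J$, and Markov's inequality applies again.

Now draw $(H,D,J)$ uniformly. Obtain $D'$ by flipping the first position of $J$ in the input of the first party outside $H$. Then $(H,D',J)$ is also uniform, so $\varphi_H(D)+\varphi_H(D')$ has mean at most $2\lambda$. Hence there is a choice for which $(D,J)$ and $(D',J)$ are both good and this sum is at most $2\lambda+o(1)$. Fix such a choice for each $\kappa$, and pass to a subsequence on which $H$ is constant.

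Name the two databases so that $\varphi'=\varphi_H(D')$ is at most $\varphi=\varphi_H(D)$. Then $\varphi'\le\lambda+o(1)$ and $\varphi\varphi'\le\lambda^2+o(1)$, so
$$\varphi'\max\{\varphi,1-\gamma\}\le e^{-\Lambda}+o(1).\tag{3}$$

**Step 5: the attack.**

Let $S$ be the set of strings that differ from $f(D')$ at every position of $J$. In an honest execution, $y\in S$ has probability $q^m+o(1)$ on $D'$. On $D$ it has probability $(1-q)q^{m-1}+o(1)=Kq^m+o(1)$. The adversary corrupts the complement of $H$, and behaves honestly on all databases except $D$ and $D'$.

On $D'$, it vetoes exactly when $g_H\in S$. By (a), the abort probability is at most $q^m+o(1)\le\gamma$. By (a) and (b), the public output lies in $S$ with probability at most $q^m\varphi'+o(1)$.

On $D$, it vetoes with some probability $\pi$ when $g_H\notin S$, and never otherwise. By (a), the public output lies in $S$ with probability at least $Kq^m-o(1)$. The abort probability is affine in $\pi$. It is negligible at $\pi=0$ and at least $1-\varphi-Kq^m-o(1)$ at $\pi=1$. We can therefore hard-wire a $\kappa$-bit value of $\pi$ for which the abort probability is at most $\gamma$ and
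$$\Pr[\mathrm{Out}\ne\perp]\le\max\{\varphi,1-\gamma\}+Kq^m+o(1).$$

Applying the privacy assumption to $S$ gives
$$\frac{Kq^m}{\max\{\varphi,1-\gamma\}+Kq^m}\le e^{\varepsilon'}\frac{q^m\varphi'}{1-q^m}+o(1).$$
Clear the denominators, use (3), and let $\kappa\to\infty$. This yields
$$K(1-q^m)\le e^{\varepsilon'}\big(e^{-\Lambda}+Kq^m\big).$$
Letting $m\to\infty$ gives $\varepsilon'\ge\varepsilon+\Lambda$. $\square$
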